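# Evolution Strategies without Noise Handling Can Be Quadratically Slower than Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Test beds for noisy optimization often record the best true fitness among the evaluated points, known as the Approximate Simple Regret. For Random Search on the sphere in dimension $d$, it equals $n^{-2/d+o(1)}$ after $n$ evaluations. Astete-Morales, Cauwet and Teytaud conjectured that Evolution Strategies without noise handling share the rates of Random Search.

We disprove this conjecture for the standard strategy with cumulative step-size adaptation, for $d\ge2$ and additive Gaussian noise of any positive variance. On positive definite quadratics, under an explicit condition met by the default parameters, its Approximate Simple Regret is almost surely at least $n^{-1/d-o(1)}$. When the step-size has an arbitrary finite upper bound, we obtain the exact exponents for all parameter values, on a class of smooth functions with quadratic growth that contains the sphere and the Rastrigin function. The exponent is $0$, $-1/d$ or $-2/d$ according to whether the log step-size has negative, zero or positive drift under random selection. For the Robust Simple Regret, with a window of order $\log^qn$ and $q>1$, the corresponding exponents are $0$, $-1/d$ and $0$.

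## 1 Introduction

An Evolution Strategy (ES) ranks a few random points and moves towards the best ones. Under additive noise, with a fixed population and no growing number of resamplings, the ranking becomes unreliable near the optimum and the recommendations stop improving. The algorithm nevertheless keeps sampling, and some samples fall close to the optimum by chance. A test bed based on first hitting times gives credit for these samples. Their quality is therefore the baseline against which noise handling is judged on such a test bed.

Astete-Morales, Cauwet and Teytaud [3] compared three performance measures in this setting: the *Simple Regret* ($SR$), the *Approximate Simple Regret* ($ASR$) and the *Robust Simple Regret* ($RSR$). Their Conjecture 1 states that an ES without noise handling has the rates of Random Search for all three.

We show that the baseline is much worse for the ES with cumulative step-size adaptation (CSA), the step-size rule of CMA-ES. The cause is a design principle of this rule: under random selection, the log step-size has no drift. When noise hides the objective function, the log step-size performs a centred random walk, and the search stands almost still during the long downward excursions of that walk. Out of $n$ evaluations, only about $\sqrt n$ amount to new trials.

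For $d\ge2$, Gaussian noise and a bounded step-size, Theorem 1 gives the exact almost sure slopes of all three regrets on a class of smooth functions with quadratic growth. It also covers a bias of either sign in the step-size rule, and no value of the bias gives the three conjectured slopes. Theorem 2 treats the unmodified algorithm, whose step-size is unbounded. On the same class it is polynomially slower than Random Search in $ASR$. On positive definite quadratics, under a condition met by the default parameters, it is at least quadratically slower.

## 2 Framework and Regrets

This section fixes the class of problems and recalls the regrets of [3].

### 2.1 Noisy objective functions

Throughout, $d\ge2$. Evaluating $x\in\mathbb R^d$ returns $F(x)+\vartheta\omega$, where $\vartheta>0$ and $\omega$ is a fresh standard Gaussian variable. We assume that, for some $x^*$ and some $L\ge1$,

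$$
\begin{gathered}
\nabla F\text{ is }L\text{-Lipschitz},\qquad F(x)-F(x^*)\ge\|x-x^*\|^2/L\quad\text{for all }x,\\
\|\nabla F(x)\|\ge\|x-x^*\|/L\quad\text{whenever }\|x-x^*\|\ge L .
\end{gathered}\tag{1}
$$

This covers every strongly convex function with Lipschitz gradient, and multimodal functions such as the Rastrigin function. A constant number of resamplings only changes $\vartheta$ and multiplies the cost by a constant, so it is covered too.

### 2.2 Three regrets and their slopes

Let $X_1,X_2,\dots$ be the search points, and let $\tilde x_n$ be the recommendation after $n$ evaluations. The regrets are

$$
SR_n=F(\tilde x_n)-F(x^*),\qquad ASR_n=\min_{m\le n}F(X_m)-F(x^*),
$$

$$
RSR_n=\min_{k\le n}\ \max_{k-\lfloor g(k)\rfloor<m\le k,\ m\ge1}SR_m .
$$

The window $g\ge1$ is polylogarithmic. We take $g(k)=\Theta(\log^qk)$ for a fixed $q>1$. The *slope* of a regret $R$ is $s(R)=\limsup_n\log R_n/\log n$.

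## 3 Evolution Strategies without Noise Handling

### 3.1 Random Search and the conjecture

Uniform Random Search on a box containing $x^*$ has $s(ASR)=-2/d$. The slopes conjectured in [3, Conjecture 1 and Table 1] for an ES without noise handling are

$$s(SR)=0,\qquad s(ASR)=s(RSR)=-2/d .$$

Arnold and Beyer [1] study the stagnation of such algorithms through large-dimension approximations. Beyer and Arnold [6] observed that CSA can let the step-size wander to very small values under strong noise. The absence of drift under random selection is explained by Hansen [9], who also suggests that an upward bias can help on noisy problems. The rigorous rates in [2, 4] concern $SR$. We know of no earlier determination of the $ASR$ or $RSR$ slope of CSA under noise.

Without noise, Chotard, Auger and Hansen [7] analyse CSA on linear functions, including a case where the log step-size is a centred random walk. Touré, Auger and Hansen [14] use the normalized Markov chain of [5] to prove linear behaviour without cumulation, and leave the sign of the rate to simulation. Gissler [8], also without cumulation, obtains this sign for small learning rates and transfers it to other functions by coupling. We use the normalized chain and a comparison with limiting dynamics as well, but we do not assume convergence in the noise-free case.

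### 3.2 Cumulative step-size adaptation

Algorithm 1 is the $(\mu/\mu_w,\lambda)$-CSA-ES [9, 10] with two optional parameters: a bias $b\in\mathbb R$ and a bound $\sigma_{\max}\in(0,\infty]$. The standard algorithm has $b=0$ and $\sigma_{\max}=\infty$.

The other parameters are $\lambda\ge2$, weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum $1$ and $w_1>w_\lambda$, a cumulation rate $c\in(0,1]$ and a learning rate $\eta>0$. We write $\chi$ for the mean norm of a standard Gaussian vector in $\mathbb R^d$.

> **Algorithm 1 (CSA-ES).** Start from $x_0\ne x^*$, a finite $\sigma_0\in(0,\sigma_{\max}]$ and $p_0\in\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. **Mutation.** Draw $\lambda$ independent standard Gaussian vectors $z$.
> 2. **Evaluation.** Evaluate each offspring $x_t+\sigma_tz$ once.
> 3. **Selection.** Name the vectors $z_t^1,\dots,z_t^\lambda$ by increasing noisy fitness. Set $\bar z_t=\sum_iw_iz_t^i$ and $u_t=\bar z_t/\|w\|$.
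> 4. **Parent.** Set $x_{t+1}=x_t+\sigma_t\bar z_t$.
> 5. **Path.** Set $p_{t+1}=(1-c)p_t+\sqrt{c(2-c)}\,u_t$.
> 6. **Step-size.** Set $\sigma_{t+1}=\min\{\sigma_{\max},\,\sigma_te^{\varphi(p_{t+1})}\}$, where $\varphi(p)=b+\eta(\|p\|/\chi-1)$.
>
> The recommendation is the current parent, $\tilde x_n=x_{\lfloor n/\lambda\rfloor}$.

Under random selection, and away from the bound, $b$ is the long-run drift of $\log\sigma_t$.

### 3.3 Bounded step-size: $s(ASR)$ is $0$, $-1/d$ or $-2/d$

Random Search is given the size of the search domain. The corresponding information for an ES is an upper bound on its step-size, which may be arbitrarily large.

**Theorem 1 (Exact slopes).** *Let $d\ge2$, $\vartheta>0$ and $\sigma_{\max}<\infty$, and let $F$ satisfy (1). For all parameters and initial states of Algorithm 1, almost surely, $s(SR)=0$ and*

$$
\lim_{n\to\infty}\frac{\log ASR_n}{\log n}=\begin{cases}0&b<0,\\-1/d&b=0,\\-2/d&b>0,\end{cases}
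\qquad
\lim_{n\to\infty}\frac{\log RSR_n}{\log n}=\begin{cases}-1/d&b=0,\\0&b\ne0.\end{cases}
$$

The proof is in Part D of the supplementary material.

**Remark 1.** For $b=0$, the first search point with regret at most $\epsilon$ appears after $\epsilon^{-d+o(1)}$ evaluations. Random Search needs $\epsilon^{-d/2+o(1)}$.

**Remark 2.** Put $\alpha=0$, $1/2$ or $1$ for $b<0$, $b=0$ or $b>0$. The proof shows that the step-size is appreciable during $n^{\alpha+o(1)}$ iterations. It then shows that a whole excursion to small step-sizes, however long, is worth about one uniform sample. The second point is delicate because the same Gaussian vectors drive the parent and the step-size. We separate the two by conditioning on the lengths of the path vectors.

### 3.4 Unbounded step-size: $s(ASR)\ge-1/d$ on quadratics

Let $N_{1:\lambda}\le\dots\le N_{\lambda:\lambda}$ be the order statistics of $\lambda$ independent standard Gaussian variables. The progress coefficient $c_w=-\sum_iw_i\,\mathbb EN_{i:\lambda}$ is positive, since the weights are non-increasing and not all equal.

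**Theorem 2 (The standard algorithm).** *Let $d\ge2$, $\vartheta>0$, $b=0$ and $\sigma_{\max}=\infty$. Let $R$ be $ASR$ or $RSR$.*

*(i) If $F$ satisfies (1), there is a constant $\gamma>0$ such that, almost surely, $\liminf_n\log R_n/\log n\ge-2/d+\gamma$.*

*(ii) If $F$ is a positive definite quadratic function and*
$$(2-c)\,c_w^2\ge c\,\|w\|^2,\tag{2}$$
*then, almost surely, $\liminf_n\log R_n/\log n\ge-1/d$.*

The proof is in Part E of the supplementary material.

**Remark 3.** Condition (2) only serves to make the step-size grow on noise-free linear functions. It holds for every $c$ as soon as $c_w\ge\|w\|$. This includes the $(1,\lambda)$-ES with $\lambda\ge4$, and the default population sizes and recombination weights of [9]. For instance, the smallest default population, $\lambda=6$, gives $c_w\approx1.01$ and $\|w\|\approx0.70$.

| | $s(SR)$ | $s(ASR)$ | $s(RSR)$ |
|---|---|---|---|
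| Conjectured in [3] | $0$ | $-2/d$ | $-2/d$ |
| Bounded step-size, $b<0$ | $\mathbf 0$ | $\mathbf 0$ | $\mathbf 0$ |
| Bounded step-size, $b=0$ | $\mathbf 0$ | $\mathbf{-1/d}$ | $\mathbf{-1/d}$ |
| Bounded step-size, $b>0$ | $\mathbf 0$ | $\mathbf{-2/d}$ | $\mathbf 0$ |
| Standard algorithm, quadratic $F$, under (2) | | $\mathbf{\ge-1/d}$ | $\mathbf{\ge-1/d}$ |

*Table 1. Slopes for $d\ge2$. The bold entries are proved here and hold almost surely.*

## 4 Conclusion

The conjectured equivalence between Random Search and an ES without noise handling fails for the standard step-size rule, already on the noisy sphere. Table 1 collects the slopes.

**Step-size adaptation.** With a bounded step-size, the population size, the weights, the cumulation rate and the noise level have no effect on the slopes. Only the sign of the bias matters. An arbitrarily small positive bias halves the exponent of the first hitting time.

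**Approximations of $SR$.** The two approximations order the cases $b=0$ and $b>0$ in opposite ways. $ASR$ rewards the algorithm that keeps moving, and $RSR$ rewards the one that sometimes freezes at a good point. Both algorithms have $s(SR)=0$. The disagreement between regrets found in [3] thus appears under an arbitrarily small change of one parameter.

**Further work.** We do not prove a matching upper bound for $\sigma_{\max}=\infty$, which would require excluding divergence at large scales. Dimension one, covariance matrix adaptation and other step-size rules are also left open.

## Supplementary material

### A. Conventions and basic estimates

We translate so that $x^*=0$ and $F(0)=0$. Then $\|x\|^2/L\le F(x)\le L\|x\|^2/2$. From now on $n$ counts iterations, which does not affect the slopes. The exponent $\alpha$ is that of Remark 2. Set

$$a=1-c,\quad \bar a=\sqrt{1-a^2},\quad \kappa=\|w\|/\bar a,\quad y_t=x_t/\sigma_t,\quad \zeta_t=\max_i\|z_t^i\|,\quad W_t=\log(\sigma_t/\sigma_0).$$

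Let $\mathcal F_t$ be generated by the sorted vectors of the iterations before $t$. We have $\|u_t\|\le\sqrt\lambda\,\zeta_t$ and

$$x_{t+1}-x_t=\kappa\sigma_t(p_{t+1}-ap_t),\qquad \sigma_{t+1}\ge e^{-\eta-|b|}\sigma_t.\tag{3}$$

The points *generated* by iteration $t$ are its offspring and $x_{t+1}$. They lie within $\sigma_t\zeta_t$ of $x_t$. The iteration is an *$\varepsilon$-hit* if one of them has norm at most $\varepsilon$.

We use a small parameter $\beta\in(0,1/20)$. The letter $C$, and the constant in $O(\beta\log n)$, may depend on the problem and on the parameters of the algorithm, but **not on $\beta$ or $n$**. Estimates hold for $n$ large enough, depending on $\beta$ and on the initial state of the run. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over the starting states under consideration.

Let $\ell=(\log n)^{2/3}$, so that $e^{C\ell}=n^{o(1)}$. The event $\max_{t\le2n}\zeta_t>\ell$ is negligible. A state $(x,\sigma,p)$ is *regular* if $\|p\|\le\sqrt\lambda\,\ell/c$. Iterations with $\zeta_t\le\ell$ preserve regularity.

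Iteration $t$ is *active* if $\sigma_t\ge n^{-2}$, and *far* if $\|x_t\|+\sigma_t>n^\beta$. An *excursion* is a maximal interval of iterations with $\sigma_t\le n^{-2\beta}$. By (3), every excursion of the run starts with $\sigma\ge e^{-\eta-|b|}n^{-2\beta}$.

**Lemma 1 (Selection).** *Given $\mathcal F_t$, the sorted sample has a density $\Lambda_t$ with respect to the law of $\lambda$ independent standard Gaussian vectors, and*
$$\Lambda_t\le\lambda!,\qquad|\Lambda_t-1|\le C\sigma_t(\|x_t\|+\sigma_t)(1+\zeta_t^2).$$
*The conditional probability of an $\varepsilon$-hit is at most $C\varepsilon^d\big(\sigma_t+(\|x_t\|-\varepsilon)^+\big)^{-d}$.*

*Proof.* For $f\in\mathbb R^\lambda$ let $\Lambda(f)=\lambda!\,\mathbb P(f_1+\vartheta\omega_1<\dots<f_\lambda+\vartheta\omega_\lambda)$. The density is $\Lambda(f)$ with $f_i=F(x_t+\sigma_tz^i)$. The function $\Lambda$ equals $1$ on constant vectors. It is Lipschitz, because the total variation distance between $\mathcal N(f,\vartheta^2I)$ and $\mathcal N(f',\vartheta^2I)$ is at most $\|f-f'\|/\vartheta$. Comparing $f$ with the constant vector $F(x_t)$ gives the second bound.

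Each generated point is $x_t+\sigma_tv$, where the density of $v$ is at most $\lambda!$ times a fixed Gaussian density, hence at most $C(1+\|v\|)^{-d}$. Integrating over the ball of radius $\varepsilon$ gives the last claim. ∎

In particular, almost surely no generated point equals $0$.

**Forced iterations.** To *force* an iteration towards $v$ with radius $\rho$ is to require that all $\lambda$ vectors lie in the ball $B(v,\rho)$. This event does not depend on the ranking, and it implies $\bar z_t\in B(v,\rho)$. For bounded $v$ and fixed $\rho$, its conditional probability is bounded below. Thus $O(\beta\log n)$ such iterations have probability at least $n^{-C\beta}$, and they preserve regularity. We use three kinds, with time counted from the first forced iteration.

* *Inflating.* Choose a unit vector $\mathbf e$ with $\mathbf e\cdot p_0\ge0$, and force towards $A\mathbf e$ with radius $1$. Then $\mathbf e\cdot p_j\ge\bar a(A-1)$ for $j\ge1$. For a large constant $A$, each step multiplies $\sigma$ by at least $e$ until $\sigma_{\max}$ is reached. Also $\sigma_j\le\sigma_0e^{C\|p_0\|+Cj}$.

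* *Shrinking* (for $b\le0$). Force towards $0$ with a small radius $\rho$. Then $\|p_j\|\le a^j\|p_0\|+C\rho$, and so $\sigma_j\le\sigma_0e^{C\|p_0\|-\eta j/2}$.

* *Steering* (for $b\le0$). Force each iteration $j$ towards $-y_j$ with a small radius $\rho$. If $\|y_0\|\le R$, then for $j\ge1$, with $C$ independent of $\rho$,
$$\|y_j\|\le C\rho,\quad\|p_j\|\le a^{j-1}(\|p_0\|+CR)+C\rho,\quad\sigma_j\le\sigma_0e^{C(\|p_0\|+R)-\eta j/2}.$$

### B. Random selection

Let $\mathbb P^0$ be the law of the algorithm with $\Lambda_t\equiv1$ and no bound on the step-size. Under $\mathbb P^0$ the $u_t$ are independent standard Gaussian vectors, and $W_t=\sum_{k=1}^t\varphi(p_k)$. Let $\tau_H=\inf\{t:W_t>H\}$.

**Lemma 2 (The log step-size).** *Under $\mathbb P^0$, from a regular state, the following hold for $1\le m\le n$ and $H\ge0$.*

*(i) If $b\ge0$ and $H\le2\log n$, then $\mathbb E^0[\tau_H\wedge m]\le Cm^{1-\alpha}\log^2n$.*

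*(ii) If $b\le0$, then $\mathbb P^0(\max_{t\le m}W_t\le C\ell)\ge1/(Cm^\alpha\log n)$.*

*(iii) If $b\ne0$ and $r>1$, then outside a negligible event $|W_t-bt|\le|b|t/2$ for all $\log^rn\le t\le n$.*

*(iv) Outside a negligible event, at most $\log^8n$ times $t<\tau_H\wedge n$ satisfy $W_t\ge H-2\log n$.*

*Proof.* We use the classical martingale decomposition through the Poisson equation [12, Chapter 17]. With $N$ a standard Gaussian vector, let

$$h(p)=\frac\eta\chi\sum_{k\ge1}\Big(\mathbb E\big\|a^kp+\sqrt{1-a^{2k}}\,N\big\|-\chi\Big).$$

The series converges. The function $h$ is Lipschitz, convex and radial, hence non-decreasing in $\|p\|$. It satisfies $\mathbb E^0[(\varphi+h)(p_{t+1})\mid\mathcal F_t]=b+h(p_t)$. Therefore

$$W_t=bt+M_t+h(p_0)-h(p_t),\tag{4}$$

where $M$ is a martingale with $M_0=0$.

Its increments are centred Lipschitz functions of $u_t$, so they are uniformly sub-Gaussian. In particular $\mathbb P^0(\max_{t\le m}|M_t|>s)\le2e^{-s^2/(Cm)}$. As a function of $\|p\|$, $\varphi+h$ increases with slope at least $\eta/\chi$. The conditional variance of an increment is therefore at least $(\eta/\chi)^2\inf_p\operatorname{Var}\|ap+\bar aN\|$. This infimum is positive, since the variance is positive, continuous in $p$, and has a positive limit at infinity.

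(i) Let $T=\tau_H\wedge m$. By (4), $bT+M_T\le H+C(1+\max_{t\le n}\|p_t\|)$, and the right side has mean at most $C\log n$. For $b>0$, optional stopping concludes. For $b=0$ we get $\mathbb E^0|M_T|=2\mathbb E^0M_T^+\le C\log n$. The variance bound and the tail bound then give
$$\mathbb E^0T\le C\,\mathbb E^0M_T^2\le C\sqrt m\log n\;\mathbb E^0|M_T|+o(1).$$

(ii) Note that $h(p_0)-h(p_t)\le h(p_0)-h(0)\le C\ell$. For $b<0$, the exponential maximal inequality gives $\mathbb P^0(\sup_t(bt+M_t)>\ell)\le e^{-\ell/C}$. For $b=0$, let $T$ be the first time at which $M$ exceeds $1$. Then
$$1=\mathbb E^0[1-M_{T\wedge m}]\le\mathbb E^0[(1-M_m)\mathbf 1_{T>m}]\le(1+\sqrt m\log n)\,\mathbb P^0(T>m)+o(1).$$

(iii) This follows from (4), the tail bound and a union bound.

(iv) For $b<0$, use (iii) with $r=2$. For $b\ge0$, let $m=\lceil\log^5n\rceil$. From each counted time with a regular state, (i) and Markov's inequality show that $\tau_H$ occurs within $m$ steps with probability at least $1/2$. Hence more than $jm$ counted times, all regular, occur with probability at most $2^{-j}$. Take $j=\lfloor\log^2n\rfloor$. ∎

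**Lemma 3 (Comparison).** *Start from a regular state with $\|x_0\|\le n^\beta$ and $\sigma_0\le n^{-2\beta}$. Let $\tau=n\wedge\inf\{t:\sigma_t>n^{-2\beta}\}$. Under both $\mathbb P$ and $\mathbb P^0$, outside a negligible event, at most $\log^8n$ iterations before $\tau$ are active, and all points generated before $\tau$ are within $o(1)$ of $x_0$. For every event $E$ determined by the iterations before $\tau$,*
$$\tfrac12\mathbb P^0(E)-\delta_n\le\mathbb P(E)\le2\,\mathbb P^0(E)+\delta_n,$$
*where $\delta_n=O(n^{-k})$ for every $k$. This lemma holds for all $\beta\in(0,1/2)$.*

*Proof.* The bound $\sigma_{\max}$ has no effect before $\tau$. Let $\theta$ be the first iteration before $\tau$ at which $\zeta_t>\ell$ or the count of active iterations exceeds $\log^8n$. Put $\theta=\tau$ if there is none. By Lemma 2(iv), $\{\theta<\tau\}$ is negligible under $\mathbb P^0$.

We have $\sum_{t<\theta}\sigma_t\le n^{-2\beta}\log^8n+1/n$. The points generated before $\theta$ are therefore within $o(1)$ of $x_0$, and Lemma 1 gives
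$$\sum_{t<\theta}|\Lambda_t-1|\le C\ell^2n^\beta\big(n^{-2\beta}\log^8n+1/n\big)=o(1).$$
So the likelihood ratio of the iterations before $\theta$ lies in $[1/2,2]$. One more iteration multiplies it by at most $\lambda!$. Hence $\mathbb P(\theta<\tau)\le2\lambda!\,\mathbb P^0(\theta<\tau)$, and all the claims follow. ∎

### C. Upper bounds on the hitting probability

In this part $\sigma_{\max}$ may be finite or infinite. We use the following *counting principle*. Suppose that from every state of a set $D$, with probability at least $\pi$, at most $G$ of the next $n$ iterations start in $D$. Then the expected number of iterations $t<n$ starting in $D$ is at most $G/\pi$. Indeed, we may take $G$ to be an integer, and by the strong Markov property this number exceeds $jG$ with probability at most $(1-\pi)^j$.

**Lemma 4 (Few iterations are active).** *(i) Let $b\le0$. From a regular state with $\|x\|+\sigma\le n^\beta$, with probability at least $n^{-\alpha-C\beta}$, at most $2\log^8n$ of the next $n$ iterations are active.*

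*(ii) For every $b$, the expected number of iterations $t<n$ that are active and not far is at most $n^{\alpha+C\beta}$.*

*Proof.* (i) Shrink for $O(\beta\log n)$ iterations, until $\sigma\le n^{-5\beta}$. The parent moves by at most $n^\beta e^{C\ell}$, so that $\|x\|\le n^{2\beta}$ afterwards. By Lemma 2(ii), with $\mathbb P^0$-probability at least $n^{-\alpha}/(C\log n)$, the step-size then stays below $n^{-4\beta}$ for $n$ iterations. Apply Lemma 3 with $2\beta$ in place of $\beta$.

(ii) For $b>0$ there is nothing to prove. For $b\le0$, apply (i) and the counting principle to the regular states that are active and not far. Irregular states contribute $o(1)$. ∎

**Lemma 5 (An excursion is worth one trial).** *Start from a regular state with $\|x_0\|\le2$ and $e^{-\eta-|b|}n^{-2\beta}\le\sigma_0\le n^{-2\beta}$. Let $\tau$ be as in Lemma 3 and let $n^{-2/3}\le\varepsilon\le1$. The probability of an $\varepsilon$-hit before $\tau$ is at most $\varepsilon^dn^{C\beta}$.*

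*Proof.* Since $\varepsilon^d\ge n^{-d}$, negligible events can be ignored. By Lemma 3 we may work under $\mathbb P^0$.

The inactive iterations cause a total displacement of at most $\ell/n\le\varepsilon$, and iteration $0$ is active. So if an inactive iteration is an $\varepsilon$-hit, the last active iteration before it is a $2\varepsilon$-hit.

Let $A_t$ be the event that $t<\tau$, that iteration $t$ is among the first $\log^8n$ active iterations, and that all states up to time $t$ are regular. It depends only on $\|p_1\|,\dots,\|p_t\|$, and $\sum_t\mathbb P^0(A_t)\le\log^8n$. We must bound the probability that, for some $t$, $A_t$ holds and iteration $t$ is a $2\varepsilon$-hit.

Let $J=\lceil(d+1)/\beta\rceil+4$. By (3), $\sigma_t\ge n^{-3\beta}$ for $t\le2J$. These first iterations contribute at most $CJ\varepsilon^dn^{3\beta d}$.

Call $j\in I=\{2,4,\dots,2J\}$ *good* if $\|p_j\|\ge n^{-\beta}$ and $|1-ae^{\varphi(p_j)}|\ge n^{-\beta}$. The excluded values of $p_j$ lie in a small ball and at most one thin shell, of total volume at most $Cn^{-\beta}$. The density of $p_j$ given the past is bounded. So the probability of fewer than five good indices is at most $2^J(Cn^{-\beta})^{J-4}\le n^{-d}$.

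Now fix $t>2J$ and one generated point $x_t+\sigma_tv$. The vector $v$ is independent of $p_1,\dots,p_t$. Condition on $v$, on all the norms $\|p_k\|$ with $k\le t$, and on the vectors $p_k$ with $k\le t$ and $k\notin I$. This fixes $A_t$, the step-sizes and the set of good indices.

The joint density of $p_1,\dots,p_t$ is a function of the norms times $\exp(a\bar a^{-2}\sum_kp_k\cdot p_{k-1})$. No two indices of $I$ are adjacent. Hence the directions $\xi_j=p_j/\|p_j\|$, $j\in I$, are conditionally independent. On $A_t$, each has a density proportional to $e^{k_j\cdot\xi}$ on the unit sphere, with $\|k_j\|\le C\ell^2$. Integrating over a cap of radius $1/(1+\|k_j\|)$ around the mode shows that this density is at most $C\ell^{2d}$ times the uniform one.

By (3), $x_t+\sigma_tv$ is a fixed vector plus
$$\sum_{j\in I}r_j\xi_j,\qquad r_j=\kappa\sigma_{j-1}\big(1-ae^{\varphi(p_j)}\big)\|p_j\|.$$
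For good $j$ we have $|r_j|\ge r:=\kappa n^{-5\beta}$.

The Fourier transform of the uniform law on the unit sphere is at most $C(1+\|s\|)^{-(d-1)/2}$ in modulus at frequency $s$ [13, Chapter VIII]. Its fifth power is integrable because $d\ge2$. By Fourier inversion, a sum of five independent uniform points on spheres of radii at least $r$ has density at most $Cr^{-d}$.

Condition further on all directions except five good ones. On $A_t$, the conditional probability that $\|x_t+\sigma_tv\|\le2\varepsilon$ is then at most $C\ell^{10d}n^{5\beta d}\varepsilon^d$. Multiply by $\mathbb P^0(A_t)$, and sum over $t$ and over the $\lambda+1$ generated points. ∎

**Proposition 1.** *For $n^{-2/3}\le\varepsilon\le1$, the probability that some iteration $t<n$ is an $\varepsilon$-hit and is not far is at most $\varepsilon^dn^{\alpha+C\beta}$.*

*Proof.* An iteration with $\sigma_t>n^{-2\beta}$ is a hit with conditional probability at most $C\varepsilon^dn^{2\beta d}$, by Lemma 1. Lemma 4(ii) bounds the expected number of such iterations that are not far.

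An excursion starting with $\|x\|\le2$ begins with an iteration that is active and not far. Lemma 4(ii) bounds the expected number of these excursions, and Lemma 5 bounds the probability of a hit in each.

Consider finally an excursion starting with $\|x\|>2$. Outside a negligible event its steps are $o(1)$. Before a hit, it must pass through a regular state with $3/2\le\|x\|\le2$. By Lemma 3, applied at each of the $n$ possible passage times, a later hit in the same excursion is negligible. ∎

### D. Proof of Theorem 1

**Lemma 6 (Confinement).** *If $\sigma_{\max}<\infty$, then*
$$\mathbb E[F(x_{t+1})-F(x_t)\mid\mathcal F_t]\le\sigma_t^2\,(C-\|x_t\|/C).\tag{5}$$
*For every $\beta>0$, the existence of a far iteration $t\le2n$ is negligible.*

*Proof.* Write $v=\nabla F(x_t)$ and drop the index $t$. The increment of $F$ is at most $\sigma v\cdot\bar z+L\sigma^2\zeta^2/2$. We bound the mean of $\sigma v\cdot\bar z$ in two ways.

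First, the ranking minimizes the weighted sum of the noisy values over all permutations. Compare it with the permutation that sorts $v\cdot z$. The noise and the Taylor remainders have bounded expected maxima, so
$$\mathbb E[\sigma v\cdot\bar z]\le-c_w\sigma\|v\|+C_0$$
for a constant $C_0$.

Second, replacing $F$ by its tangent affine function changes $\Lambda_t$ by at most $C\sigma^2\zeta^2$. For that function the ranking is by $\sigma v\cdot z+\vartheta\omega$, and Gaussian regression gives the mean exactly. Thus
$$\mathbb E[\sigma v\cdot\bar z]\le-\frac{c_w\sigma^2\|v\|^2}{\sqrt{\sigma^2\|v\|^2+\vartheta^2}}+C\sigma^3\|v\|.$$

Use the first bound when $\sigma\|v\|\ge2C_0/c_w$, and the second otherwise. Since $\sigma\le\sigma_{\max}$, we obtain at most $\sigma^2(C-\|v\|/C)$ in both cases. With (1), this proves (5).

Let $U_t=1+F(x_t)$. Then $|U_{t+1}-U_t|\le C\sigma_t\sqrt{U_t}(1+\zeta_t^2)$. For every integer $k\ge1$, the binomial formula and (5) give
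$$\mathbb E[U_{t+1}^k-U_t^k\mid\mathcal F_t]\le\sigma_t^2U_t^{k-1}(C_k-\|x_t\|/C)\le C_k'.$$
Hence $\mathbb EU_t^k\le U_0^k+C_k't$. Markov's inequality with large $k$ and a union bound finish the proof. ∎

The next lemma lets us adjust the final position by varying a single path vector. When the bound on the step-size is not used, (3) gives, for $T\ge2$,

$$x_T=\sigma_1\big(\Theta(p_1)+\Gamma_T\big),\tag{6}$$

where
$$\Theta(p)=e^{-\varphi(p)}\big(y_0+\kappa(p-ap_0)\big)-\kappa ap,\qquad\Gamma_T=\kappa p_2+\kappa\sum_{j=2}^{T-1}\frac{\sigma_j}{\sigma_1}(p_{j+1}-ap_j).$$
The vector $\Gamma_T$ depends only on $p_2,\dots,p_T$.

**Lemma 7 (Aiming).** *Let $b=0$. There is a constant $C_1$ such that the following holds for all small $\rho>0$. If $\|y_0\|,\|p_0\|\le\rho$, then for every Borel set $A\subset B(0,\rho)$,*
$$\operatorname{vol}\{p:\|p\|\le C_1\rho,\ \Theta(p)\in A\}\ge\operatorname{vol}(A)/C.$$

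*Proof.* For $\|p\|\le\chi$ we have $e^{-\varphi(p)}\le e^\eta$ and $e^{-\varphi(p)}-a\ge c$. The equation $\Theta(p)=v$ reads
$$p=\frac{v-e^{-\varphi(p)}(y_0-\kappa ap_0)}{\kappa(e^{-\varphi(p)}-a)}.$$
If $\|v\|\le\rho$, the right side has norm at most $C_1\rho$. When $C_1\rho\le\chi$, Brouwer's theorem gives a solution in the closed ball of radius $C_1\rho$. So the image of this ball contains $A$. Since $\Theta$ is uniformly Lipschitz on the ball, the volume bound follows. ∎

**Proof of Theorem 1.** Let $n$ run over the powers of two. *Eventually* means almost surely for all large such $n$. This suffices for $ASR$ and $RSR$, which are non-increasing.

*Step 1: lower bounds.* Take $\varepsilon^d=n^{-\alpha-(C+1)\beta}$, with $C$ from Proposition 1 and $\beta$ small. By that proposition, Lemma 6 and the Borel–Cantelli lemma, there is eventually no $\varepsilon$-hit before $n$. Generated points include the parents, and $x_0\ne0$. Letting $\beta\to0$ gives
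$$\liminf_n\frac{\log R_n}{\log n}\ge-\frac{2\alpha}d\qquad\text{for }R=SR,\ ASR,\ RSR.$$
Lemma 6 also gives $s(SR)\le0$. This settles the case $b<0$. Assume from now on that $b\ge0$.

*Step 2: many iterations start near the optimum.* Every excursion is preceded by an iteration with $\sigma_t>n^{-2\beta}$. Outside a negligible event, the excursions before $n$ start from regular states with $\|x\|\le n^\beta$. From such a start, Lemmas 2(i) and 3 bound the expected length, truncated at $n$, by $Cn^{1-\alpha}\log^2n$.

If at most $n^{\alpha-\beta}$ iterations $t<n$ have $\sigma_t>n^{-2\beta}$, the first $n^{\alpha-\beta}$ excursions fill at least $n/2$ iterations. By Markov's inequality this has probability at most $Cn^{-\beta}\log^2n$. So eventually

$$\#\{t<n:\sigma_t>n^{-2\beta}\}>n^{\alpha-\beta},\qquad V_n:=\sum_{t<n}\sigma_t^2\ge n^{\alpha-5\beta}.\tag{7}$$

Let $N_n$ be the martingale part of $F(x_n)$. Its predictable quadratic variation satisfies $\langle N\rangle_n\le C\sum_{t<n}\sigma_t^2(1+\|x_t\|^2)$, which is at most $V_nn^{o(1)}$ by Lemma 6. The strong law for martingales gives $N_n=O(1+\langle N\rangle_n^{2/3})=o(V_n)$ almost surely. Summing (5) and using $F\ge0$, we obtain $\sum_{t<n}\sigma_t^2\|x_t\|\le CV_n$ eventually. Hence, for a constant $R_0$, the iterations with $\|x_t\|\le R_0$ carry at least half of $V_n$.

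Lemmas 4(ii) and 6, applied with a smaller $\beta$, show that eventually at most $n^{\alpha+\beta/2}$ iterations before $n$ are active. The iterations with $\sigma_t\le n^{-3\beta}$ therefore contribute at most $n^{\alpha-11\beta/2}+n^{-3}=o(V_n)$ to $V_n$.

Call a state *ready* if it is regular, $\|x\|\le R_0$ and $\sigma>n^{-3\beta}$. As $\sigma_t\le\sigma_{\max}$, we conclude that eventually at least $n^{\alpha-6\beta}$ iterations $t<n$ start from a ready state.

*Step 3: upper bound for $ASR$.* From a ready state, inflate until $\sigma=\sigma_{\max}$. This takes $O(\beta\log n)$ iterations. The step-sizes grow geometrically, so the parent moves by at most $C$. The next iteration has an offspring in $B(0,\varepsilon)$ with probability at least $\varepsilon^d/C$, for any $\varepsilon\le1$. This trial lasts fewer than $n^\beta$ iterations and succeeds with probability at least $\varepsilon^dn^{-C\beta}$.

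Make trials at successive ready times spaced at least $n^\beta$ apart. By Step 2, eventually at least $\frac12n^{\alpha-7\beta}$ trials start before $n$. The probability that $k$ trials start and all fail is at most $(1-\varepsilon^dn^{-C\beta})^k$. With $\varepsilon^d=n^{-\alpha+(C+8)\beta}$ and $\beta$ small, some trial eventually succeeds before iteration $2n$. Letting $\beta\to0$ gives $s(ASR)\le-2\alpha/d$.

*Step 4: upper bound for $RSR$ when $b=0$.* Let $m_0=\lceil\log^{q+1}n\rceil$, which exceeds every window length up to iteration $2n$. Let $n^{-2/3}\le\varepsilon\le1$. We construct a trial that starts from a ready state and puts $m_0+1$ consecutive parents in $B(0,\varepsilon)$. It will last fewer than $n^\beta$ iterations and succeed with probability at least $\varepsilon^dn^{-C\beta}$. The argument of Step 3 then gives $s(RSR)\le-1/d$.

Fix $\rho\le1$ as in Lemma 7. Inflate until $\sigma=\sigma_{\max}$, so that $\|y\|\le C$. Then steer for $O(\beta\log n)$ iterations, until $\|y\|,\|p\|\le\rho$ and $\sigma\le n^{-2\beta}$. Call this time $0$, and work under $\mathbb P^0$.

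Put $k=1+\lceil(2\beta/\eta)\log n\rceil$ and $m=m_0\lceil\log^9n\rceil$. For a small constant $\rho'$, let $E$ be the event that:

* $\|p_j\|\le\rho'$ for $2\le j\le k$;
* for $k\le j\le k+m$, the state is regular and $\sigma_j\le e^{C\ell}\sigma_k$;
* at most $\log^8n$ indices $j\in[k,k+m]$ have $\sigma_j>\sigma_k/n$.

This event depends only on $(p_j)_{j\ge2}$. The first condition has probability at least $e^{-Ck}$, so Lemma 2(ii) and (iv) give $\mathbb P^0(E)\ge n^{-C\beta}$.

On $E$ we have $\sigma_j/\sigma_1\le e^{-\eta(j-1)/2}$ for $1\le j\le k$, and in particular $\sigma_k/\sigma_1\le n^{-\beta}$. By the third condition, some $m_0+1$ consecutive indices in $[k,k+m]$ all have $\sigma_j\le\sigma_k/n$. Let $T$ begin the first such run. It is a function of $(p_j)_{j\ge2}$, and for small $\rho'$
$$\|\Gamma_T\|\le C\rho'+Cm\ell\,e^{C\ell}n^{-\beta}\le\rho/2.$$

Given $(p_j)_{j\ge2}$, the vector $p_1$ is Gaussian with mean $a(p_0+p_2)/(1+a^2)$ and covariance $\bar a^2(1+a^2)^{-1}I$. On $E$, its density is bounded below on $B(0,C_1\rho)$. Apply Lemma 7 to $A=B(-\Gamma_T,\rho\varepsilon/2)$ and use (6). With conditional probability at least $\varepsilon^d/C$, we get $\sigma_1\le\sigma_0$ and $\|x_T\|\le\varepsilon/2$.

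The next $m_0$ iterations move the parent by at most $Cm_0\ell/n\le\varepsilon/2$. On this event the step-size stays at most $n^{-2\beta}$ up to time $k+m$, so Lemma 3 transfers the bound to $\mathbb P$.

*Step 5: $RSR$ when $b>0$.* A window ending between iterations $n/2$ and $n$ contains $m+1$ consecutive parents, where $m=\lfloor\log^qn/C\rfloor$. Suppose they all lie in $B(0,n^{-4\beta})$. Then each of the $m$ iterations between them has $\sigma_t\le n^{-2\beta}$ or $\|u_t\|\le n^{-\beta}$.

The second possibility has conditional probability at most $Cn^{-\beta d}$, since $\Lambda_t\le\lambda!$. Let $J=\lceil3/\beta\rceil$. The probability that it occurs $J$ times in some block of $m$ iterations before $n$ is at most $nm^J(Cn^{-\beta d})^J\le n^{-2}$. Otherwise, some excursion lasts at least $m/J-1$ iterations. This is negligible by Lemma 2(iii) with $1<r<q$, together with Lemmas 3 and 6.

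So eventually every such window contains a parent with regret at least $n^{-8\beta}/L$. The finitely many earlier windows have positive regret. Letting $\beta\to0$ gives $\log RSR_n/\log n\to0$.

*Step 6: $SR$.* By (7), eventually some $t\in[n^{1/4},n)$ has $\sigma_t>n^{-2\beta}\ge t^{-8\beta}$. At every large $t$ with $\sigma_t>t^{-8\beta}$, Lemma 1 gives $\|x_{t+1}\|>t^{-9\beta}$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma this happens infinitely often. Hence $s(SR)\ge-18\beta$ for all small $\beta$, and $s(SR)=0$. ∎

### E. Proof of Theorem 2

Here $b=0$, $\alpha=1/2$ and $\sigma_{\max}=\infty$. By Proposition 1, only the far iterations remain to be treated.

**Proof of (i).** By Lemma 1, a far iteration is an $\varepsilon$-hit with conditional probability at most $C\varepsilon^dn^{-\beta d}$. For $n^{-2/3}\le\varepsilon\le1$, the probability of a hit before $n$ is thus at most
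$$C\varepsilon^d\big(n^{1-\beta d}+n^{1/2+C\beta}\big).$$
Fix $\beta$ so small that the first term dominates, and take $\varepsilon=n^{-1/d+\beta/2}$. The Borel–Cantelli lemma along the powers of two gives the claim with $\gamma=\beta$. ∎

**Proof of (ii).** Write $F(x)=x^\top Qx$. Let $D$ be the set of regular states with $1\le\sigma\le n$ and $\|x\|\le n^\beta\sigma$. We will prove that

$$\mathbb E\,\#\{t<n:\text{iteration }t\text{ starts in }D\}\le n^{1/2+C\beta}.\tag{8}$$

This is enough. By Lemma 1, an iteration starting in $D$ is a hit with probability at most $C\varepsilon^d$, and the iterations with $\sigma_t>n$ contribute at most $C\varepsilon^d$ in total. Any other far iteration with a regular state has $\|x_t\|>1+\ell\sigma_t$, and is not a hit unless $\zeta_t>\ell$. So the probability of a hit before $n$ is at most $\varepsilon^dn^{1/2+C\beta}$, and we conclude as in Step 1 of Part D.

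To prove (8), we compare the algorithm with its noise-free version. For that version, $Z_t=(y_t,p_t)$ is a Markov chain [5], whose law from $Z_0=s$ we denote by $\mathbf P_s$. We show that either the step-size tends to escape upwards, or it can descend through many scales at a small cost in probability.

*Comparison at large scales.* For independent standard Gaussian vectors $z,z'$,
$$F(y+z)-F(y+z')=(z-z')^\top Q(2y+z+z').$$
Given $z-z'$, this is Gaussian with standard deviation $\sqrt2\,\|Q(z-z')\|$, whatever $y$ is. In these units the noise has size $\vartheta/\sigma^2$. So the probability that noise changes a ranking tends to $0$ as $\sigma\to\infty$, uniformly in $y$. With (3), this gives the following fact.

> (∗) For fixed $T$, the noisy and noise-free runs driven by the same mutations agree for $T$ iterations with probability tending to $1$ as $\sigma_0\to\infty$, uniformly in $Z_0$.

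*Case 1: $\inf_s\mathbf E_sW_T>0$ for some $T$.* In both runs, $W_T$ differs from the deterministic number $(\eta/\chi)\|p_0\|\sum_{k=1}^Ta^k$ by at most $C\sum_{t<T}(1+\zeta_t)$. Hence $W_T$ has uniformly sub-Gaussian fluctuations. By (∗), its two means are uniformly close when $\sigma_0$ is large. There are thus $\theta,\delta,\sigma_*>0$ such that the noisy algorithm satisfies $\mathbb Ee^{-\theta W_T}\le e^{-\theta\delta}$ whenever $\sigma_0\ge\sigma_*$.

From a state of $D$, inflate for a bounded number of iterations until $\sigma\ge e^{1/\theta}\sigma_*$, and restart the clock. The process $e^{-\theta(W_{kT}-k\delta)}$, stopped when $\sigma_{kT}<\sigma_*$, is a non-negative supermartingale. With probability at least $1-1/e$ it never reaches $e$. It is then never stopped, and $W_{kT}>k\delta-1/\theta$ for all $k$. By (3), after $C\log n$ iterations the step-size exceeds $n$ forever. The counting principle gives (8).

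*Case 2: $\inf_s\mathbf E_sW_T\le0$ for all $T$.* For a small fixed $\rho$, let $K=\{(y,p):\|y\|,\|p\|\le\rho\}$, with interior $K^\circ$. Define
$$\psi(s)=\mathbf P_s\big(\inf\{W_t:Z_t\in K^\circ\}=-\infty\big).$$
The event is shift-invariant, so $\psi(s)=\mathbf E_s\psi(Z_t)$ for all $t$. Steps (a) to (c) show that $\psi$ is bounded below on $K$, and step (d) deduces (8).

(a) *There is an ergodic invariant law $\pi$ on $\mathbb R^{2d}$ with $\int\varphi\,d\pi\le0$.* Compactify the variable $y$ by adding a sphere at infinity. At the point at infinity in direction $\mathbf e$, the mutations are ranked by $\mathbf e^\top Qz$, and $y$ does not move. Ties have probability zero at every state, so the extended chain is Feller.

Choose $s_T$ with $\mathbf E_{s_T}W_T\le1$, and let $\nu_T$ be the average of the laws of $Z_1,\dots,Z_T$ from $s_T$. Then $\int\varphi\,d\nu_T\le1/T$, which also makes $(\nu_T)$ tight. Any limit point $\nu$ is invariant. It satisfies $\int\varphi\,d\nu\le0$, because $\varphi$ is continuous and bounded below. Some ergodic component $\pi$ satisfies the same inequality.

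By ergodicity, $\pi$ is carried either by $\mathbb R^{2d}$ or by a single value of $y$ at infinity. Suppose the latter. Then the $u_t$ are i.i.d., and we can write $p=(p_\parallel,p_\perp)$ relative to the direction $Q\mathbf e$. Under $\pi$, the component $p_\perp$ is standard Gaussian and independent of $p_\parallel$. Moreover, by (2),
$$(\mathbb Ep_\parallel)^2=\frac{2-c}{c}\,\frac{c_w^2}{\|w\|^2}\ge1.$$
Let $\omega$ be an independent standard Gaussian variable. Convexity in $p_\parallel$, followed by strict concavity of the square root, gives
$$\mathbb E\|p\|\ge\mathbb E\sqrt{1+\|p_\perp\|^2}>\mathbb E\sqrt{\omega^2+\|p_\perp\|^2}=\chi.$$
So $\int\varphi\,d\pi>0$, a contradiction.

(b) *$\psi=1$ at some point of $K$.* Take a bounded set $B$ with $\pi(B)>0$, start from $\pi(\cdot\mid B)$, and let $T_k$ be the successive return times to $B$. The increments of $(W_{T_k})_k$ are stationary, and the ergodic theorem gives $W_{T_k}/k\to\pi(B)^{-1}\int\varphi\,d\pi\le0$.

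Kesten's theorem [11] states that the partial sums $S_k$ of a stationary sequence satisfy $\liminf S_k/k>0$ almost surely on $\{S_k\to+\infty\}$. Hence $\liminf_kW_{T_k}<\infty$ almost surely.

Fix integers $A$ and $H$. From any visit to $B$ with $W\le A$, steering reaches $K^\circ$ with $W<-H$, with probability bounded below. By Lévy's zero-one law, this level is reached almost surely when there are infinitely many such visits. Thus $\psi(s)=1$ for some $s$. From this $s$ we have $\psi(Z_t)=1$ almost surely for all $t$, and the chain visits $K$.

(c) *$\psi\ge\delta$ on $K$ for some $\delta>0$.* We first check that, uniformly for $\|y\|\le1$, the recombined point $y+\bar z$ has a density bounded below near $0$.

Let $k<\lambda$ be the number of weights equal to $w_1$. Fix a unit vector $\mathbf e$. For $i>k$ put $v^i=(-1)^ir_i\mathbf e$, where $1=r_{k+1}<\dots<r_\lambda$ are close to $1$. Since the signs alternate and $w_{k+1}<w_1$, we have $\|\sum_{i>k}w_iv^i\|<w_1$. Put $v^1=\dots=v^k=-(kw_1)^{-1}\sum_{i>k}w_iv^i$, which has norm less than $1$.

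When the normalized offspring $y+z$ are near this configuration, the first $k$ take the best $k$ ranks and the others keep their order. Recombination is then a fixed surjective linear map, which sends the configuration to $0$. This proves the density bound.

Consequently, for small $\rho$ and $Z_0\in K$, the pair $(p_1,p_2)$ has a density bounded below on $B(0,C_1\rho)\times B(0,\rho)$. By Lemma 7, the law of $(\Theta(p_1),p_2)$ dominates a fixed multiple of the uniform law on $B(0,\rho)^2$. By (6),
$$Z_2=\big(e^{-\varphi(p_2)}(\Theta(p_1)+\kappa p_2),\ p_2\big)$$
is a fixed function of this pair. So there are $\delta>0$ and a probability $\nu_0$ with $\mathbf P_s(Z_2\in\cdot)\ge\delta\nu_0$ for all $s\in K$. By (b), $\psi=1$ holds $\nu_0$-almost everywhere. Hence $\psi\ge\delta$ on $K$.

(d) *Descent.* The function
$$s\mapsto\mathbf P_s\big(\exists\,t\le T:\ Z_t\in K^\circ,\ W_t<-1/\beta\big)$$
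is lower semicontinuous, because the event is open and ties have probability zero. As $T\to\infty$ it increases to a limit of at least $\psi(s)$. By compactness, it exceeds $\delta/2$ on $K$ for some $T=T(\beta)$.

By (∗), there is $\sigma_*=\sigma_*(\beta)\ge1$ with the following property. From $K$ with $\sigma\ge\sigma_*$, with probability at least $\delta/4$, the noisy algorithm returns to $K$ within $T$ iterations with its step-size divided by at least $e^{1/\beta}$. The constant $\delta$ does not depend on $\beta$.

Now start in $D$ and inflate for $\lceil\beta\log n\rceil$ iterations. Each gives $\|y_{j+1}\|\le(\|y_j\|+C)/e$, so $\|y\|\le C$ at the end. Then steer into $K$, which takes $O(\log\ell)$ iterations. At that point $\sigma\le n^C$.

At most $C\beta\log n$ descents as above lead to a state in $K$ with $\sigma<\sigma_*$. The whole sequence has probability at least $n^{-C\beta}$ and lasts at most $\log^2n$ iterations. It ends in a regular state with $\|x\|+\sigma\le n^\beta$, where Lemma 4(i) applies. All states of $D$ are active. Therefore, with probability at least $n^{-1/2-C\beta}$, at most $3\log^8n$ of the next $n$ iterations start in $D$. The counting principle gives (8). ∎
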